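\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{A short proof of the convergence rate for the depth-based covariate conditional tail expectation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost given that a vector of risk factors has low depth. Armaut, Diel and Lalo\"e obtained a rate of convergence for its plug-in estimator, first for a general depth and then for the Mahalanobis depth. We give short, self-contained proofs of both theorems. They rest on one deterministic inequality, which bounds the error in terms of the proportion of observations misclassified by the estimated level set. Beyond it, the only probabilistic tools are the inequalities of Markov and H\"older. For the Mahalanobis depth, the proof also removes the assumption that the level set and the mean cost are estimated from independent samples.

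\tableofcontents

\section{Introduction}

Let $Y$ be a real cost and let $X\in\R^d$ be a vector of risk factors with law $P$. A natural measure of risk is the mean of $Y$ when $X$ falls in a region of adverse scenarios. Di Bernardino, Lalo\"e and Servien \cite{DLS} studied this quantity, the CCTE, when the region is a level set of the distribution function of $X$. Armaut, Diel and Lalo\"e \cite{ADL} took instead the set $\cL$ of points whose depth with respect to $P$ is at most $\alpha$, so that no direction of $\R^d$ is privileged.

Their estimator uses a first sample, of size $n_1$, to build an estimate $\hL$ of $\cL$. It then averages the costs of those points of a second sample, of size $n_2$, that fall in $\hL$. Their main theorem \cite[Theorem 3.2]{ADL} says that if $Y$ has a moment of order $r\ge2$, then
\[
P[\hL\,\Delta\,\cL]=\OP(v_{n_1}^{-1})
\quad\Longrightarrow\quad
\text{error}=\OP\big(n_2^{-1/2}\vee v_{n_1}^{-(1-1/r)}\big).
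\]
Their final theorem \cite[Theorem 3.13]{ADL} makes this rate explicit for the Mahalanobis depth.

The proof of the first theorem in \cite{ADL} is adapted from \cite[Theorem 5.1]{DLS}. It splits the error at the population mean of $Y$ over the random set $\hL$. This leaves two differences of ratios, each needing its own lemma, and two random denominators that may vanish. The second theorem takes four more steps: a Lipschitz property of depth contours, a Hausdorff bound for estimated contours, a uniform rate for the empirical depth obtained by the central limit theorem and the delta method, and Weyl's tube formula. A journal version of this work appeared as \cite{ADL2}. We were not able to consult its proofs, and our comparisons and theorem numbers refer to \cite{ADL}. We know of no other approach to these two theorems.

Here we centre the costs at the true CCTE and compare two finite sums, one over the observations in $\cL$ and one over those in $\hL$. They differ only at misclassified observations. This gives inequality \eqref{key}, in which $\hL$ affects the bound only through the proportion $Q$ of such observations. All the other terms are averages of i.i.d.\ variables. There is no intermediate functional and no difference of ratios, and an empty sum is not a special case. In general, Markov's inequality bounds $Q$ in one line. For the Mahalanobis depth, the misclassified observations lie between two concentric spheres after standardization, and this fact replaces the four steps above. The Hausdorff and uniform bounds of \cite{ADL}, which have their own interest, are neither used nor reproved.

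The ingredients are classical, and the contribution is the shorter route. H\"older's inequality already produces the exponent $1-1/r$ in \cite{ADL}, where it is applied under the population law. Its sample form, that altering a fraction $Q$ of the data moves a mean by $O(Q^{1-1/r})$, is familiar in robust statistics as \emph{resilience}; see Steinhardt, Charikar and Valiant \cite{SCV}. The conditional use of Markov's inequality is routine in sample splitting; see \cite[Lemma 6.1]{CCD}. Trapping an empirical depth region between two population regions is a standard device; see Zuo and Serfling \cite{ZSb}. Means weighted by Mahalanobis distances estimated from the same sample were analysed, for robust estimation of location and scatter, by Lopuha\"a \cite{Lop}.

Section \ref{sec:not} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:ill} illustrates why $v_{n_1}$ must tend to infinity. The proofs are in Section \ref{sec:proofs}, and they use none of the works cited.

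\section{Notations and definitions}\label{sec:not}

\subsection{General notations}

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm, $B(x,t)$ for the open ball of centre $x$ and radius $t$, and $\lambda_d$ for Lebesgue measure on $\R^d$. The symbol $\Delta$ denotes symmetric difference, and $|J|$ is the cardinality of a finite set $J$. We put $1/\infty=0$. Random variables live on a space $(\Omega,\mathcal A,\Prob)$. If $A\subset\R^d$ is a random set, its measure $P[A]$ is a random variable.

Limits are taken as $n_1\wedge n_2\to\infty$, with no relation imposed between $n_1$ and $n_2$. For $n=(n_1,n_2)$, the notation $U_n=\OP(u_n)$ means that for every $\eta>0$ there are $M$ and $N$ such that
\[
\Prob\big[\,|U_n|\ge Mu_n\big]\le\eta\qquad\text{whenever } n_1\wedge n_2\ge N.
\]
Such bounds can be added, multiplied and raised to positive powers, and it is enough to check them on events whose probability tends to one. If $W_1,W_2,\dots$ are i.i.d.\ and square integrable, Markov's inequality applied to the square gives
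\begin{equation}\label{cheb}
\frac1m\sum_{i=1}^m W_i-\E[W_1]=\OP(m^{-1/2}).
\end{equation}

\subsection{Depth functions}

A depth function, in the sense of Zuo and Serfling \cite{ZSa}, assigns to each law $\nu$ on $\R^d$ a bounded measurable function $D(\cdot,\nu)\ge0$. It is affine invariant, is maximal at the centre of a symmetric law, does not increase along rays leaving a deepest point, and vanishes at infinity.

Our proof for a general depth uses none of these four axioms. As is implicit in \cite{ADL}, we take the empirical depth to be jointly measurable in the point and the sample, so that the quantities below are random variables.

\section{Main results}\label{sec:main}

\subsection{Consistency of the CCTE for a general depth}\label{sec:gen}

Fix a depth $D$, a level $\alpha>0$, and a pair $(Y,X)$ with $Y$ integrable and $X$ of law $P$. Let $\tilde S=(\tilde X_i)_{i\le n_1}$ be an i.i.d.\ sample from $P$, with empirical law $\tilde P_{n_1}$. Let $S=((Y_i,X_i))_{i\le n_2}$ be an i.i.d.\ sample from the law of $(Y,X)$. Independence of $\tilde S$ and $S$ is assumed only where stated. The true and estimated level sets are
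\[
\cL=\{x: D(x,P)\le\alpha\},\qquad \hL=\{x: D(x,\tilde P_{n_1})\le\alpha\}.
\]

\begin{definition}[\cite{ADL}]
When $P[\cL]>0$, the depth-based CCTE and its estimator are
\[
\theta=\E[Y\mid X\in\cL],\qquad
\hat\theta=\frac{\sum_{i=1}^{n_2}Y_i\,\one_{\hL}(X_i)}{\sum_{i=1}^{n_2}\one_{\hL}(X_i)},
\]
where $0/0$ is read as $0$.
\end{definition}

The accuracy of $\hL$ is described by the following assumption.

\medskip
\noindent\textbf{(H0):} $P[\hL\,\Delta\,\cL]=\OP(v_{n_1}^{-1})$, where $v_{n_1}>0$ increases to infinity.

\begin{theorem}[{\cite[Theorem 3.2]{ADL}}]\label{thm:gen}
Let $\tilde S$ and $S$ be independent. Suppose that $P[\cL]>0$, that $Y\in\mathbb L^r(\Omega)$ for some $r\in[2,\infty]$, and that \textbf{(H0)} holds. Then
\[
|\hat\theta-\theta|=\OP\Big(n_2^{-\frac12}\vee v_{n_1}^{-(1-\frac1r)}\Big).
\]
\end{theorem}

When $P$ has a density, the accuracy of $\hL$ can also be measured by volume.

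\medskip
\noindent\textbf{(H1):} (i) $\lambda_d(\hL\,\Delta\,\cL)=\OP(v_{n_1}^{-1})$, where $v_{n_1}>0$ increases to infinity;

\noindent\phantom{\textbf{(H1):}} (ii) $P$ has a density $f\in\mathbb L^p(\R^d,\lambda_d)$ for some $p\in(1,\infty]$.

\begin{corollary}[{\cite[Corollary 3.3]{ADL}}]\label{cor}
If \textbf{(H1)} replaces \textbf{(H0)} in Theorem \ref{thm:gen}, then
\[
|\hat\theta-\theta|=\OP\Big(n_2^{-\frac12}\vee v_{n_1}^{-(1-\frac1r)(1-\frac1p)}\Big).
\]
\end{corollary}

\begin{remark}\label{rem}
In \cite{ADL} the sequence $(v_{n_1})$ is only said to be increasing, but the proof there explicitly uses $v_{n_1}^{-1}\to0$. Nothing is lost by stating this condition. For a bounded sequence, Theorem \ref{thm:gen} would assert that $|\hat\theta-\theta|=\OP(1)$. This is immediate if $r=\infty$, since $|\hat\theta-\theta|\le2\|Y\|_\infty$ almost surely. It can fail if $r<\infty$, as Section \ref{sec:ill} shows.
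\end{remark}

\subsection{Consistency of the CCTE for the Mahalanobis depth}\label{sec:mhd}

\begin{definition}[see \cite{ZSa}]
If $P$ has mean $\mu$ and invertible covariance matrix $\Sigma$, its Mahalanobis depth is
\[
MHD(x,P)=\big(1+(x-\mu)^{\top}\Sigma^{-1}(x-\mu)\big)^{-1}.
\]
\end{definition}

The set $\hL$ is then built from the mean $\hat\mu$ and the covariance matrix $\hat\Sigma$ of $\tilde P_{n_1}$. If $\hat\Sigma$ is singular we put $\hL=\R^d$. The proof shows that this event has probability tending to zero, so the convention does not matter.

\begin{theorem}\label{thm:mhd}
Let $D=MHD$ and $\alpha\in(0,1)$. Suppose that $\E[\|X\|^4]<\infty$, that \textbf{(H1)}(ii) holds, that $P[\cL]>0$, and that $Y\in\mathbb L^r(\Omega)$ for some $r\in[2,\infty]$. Then, whatever the dependence between $\tilde S$ and $S$,
\[
|\hat\theta-\theta|=\OP\Big(n_2^{-\frac12}\vee n_1^{-\frac12(1-\frac1r)(1-\frac1p)}\Big).
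\]
\end{theorem}

For independent samples this is \cite[Theorem 3.13]{ADL}. The present statement also allows $\tilde X_i=X_i$, so the same data may serve in both stages.

\section{An illustration}\label{sec:ill}

This example justifies Remark \ref{rem} and is not needed for the proofs. On $\R$, the halfspace depth
\[
H(x,\nu)=\nu((-\infty,x])\wedge\nu([x,\infty))
\]
satisfies the four axioms \cite[Theorem 2.1]{ZSa}. Let $k(\nu)$ be the cardinality of the support of $\nu$ if it is finite, and $1$ otherwise. Since $k$ is affine invariant, $D(x,\nu)=H(x,\nu)^{1/k(\nu)}$ is also a depth function.

Take $X$ standard Gaussian, $Y=|X|$, $\alpha=1/4$, and independent samples. Then $P[\cL]=1/2$ and $Y$ has moments of every finite order. The bound in \textbf{(H0)} holds trivially with the bounded increasing sequence $v_{n_1}=2-1/n_1$.

Let $a$ and $b$ be the minimum and maximum of $\tilde S$. The empirical depth is at least $n_1^{-1/n_1}>1/2$ on $[a,b]$ and is zero elsewhere, so $\hL=\R\setminus[a,b]$. For any $M>0$, the event $\{a<-M,\ b>M\}$ has probability tending to one as $n_1\to\infty$. For fixed $n_1$, the event that some $X_i$ lies in $\hL$ has probability tending to one as $n_2\to\infty$. When both occur, $\hat\theta>M$. Hence $|\hat\theta-\theta|$ is not $\OP(1)$.

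\section{Proofs of Section \ref{sec:main}}\label{sec:proofs}

Both theorems reduce to a bound on the proportion of misclassified observations,
\[
Q=\frac1{n_2}\sum_{i=1}^{n_2}\one_{\hL\Delta\cL}(X_i).
\]

\begin{lemma}\label{lem}
Suppose that $P[\cL]>0$, that $Y\in\mathbb L^r(\Omega)$ with $r\in[2,\infty]$, and that $Q=\OP(w_{n_1})$ with $w_{n_1}\to0$. Then, whatever the dependence between $\tilde S$ and $S$,
\[
|\hat\theta-\theta|=\OP\big(n_2^{-1/2}\vee w_{n_1}^{1-1/r}\big).
\]
\end{lemma}

\begin{proof}
Put $Z_i=Y_i-\theta$, $J=\{i\le n_2:X_i\in\cL\}$ and $\hat J=\{i\le n_2:X_i\in\hL\}$, so that $|J\Delta\hat J|=n_2Q$. Whether or not $\hat J$ is empty,
\[
|\hat J|\,|\hat\theta-\theta|=\Big|\sum_{i\in\hat J}Z_i\Big|
\le\Big|\sum_{i\in J}Z_i\Big|+\sum_{i\in J\Delta\hat J}|Z_i|.
\]
Use $|\hat J|\ge|J|-n_2Q$ on the left and H\"older's inequality on the last sum, then divide by $n_2$:
\begin{equation}\label{key}
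\Big(\frac{|J|}{n_2}-Q\Big)\,|\hat\theta-\theta|
\le\Big|\frac1{n_2}\sum_{i\in J}Z_i\Big|+R\,Q^{1-1/r}.
\end{equation}
Here $R=(n_2^{-1}\sum_{i\le n_2}|Z_i|^r)^{1/r}$, or $R=\max_{i\le n_2}|Z_i|$ if $r=\infty$.

By \eqref{cheb} and the hypothesis on $Q$, the factor $|J|/n_2-Q$ exceeds $P[\cL]/2$ with probability tending to one. The variables $Z_i\one_{\cL}(X_i)$ are i.i.d.\ and square integrable, and they are centred by the definition of $\theta$. So the first term on the right is $\OP(n_2^{-1/2})$, again by \eqref{cheb}. Finally $R=\OP(1)$, because $R$ has the same $\mathbb L^r(\Omega)$ norm as $Y-\theta$. The second term is therefore $\OP(w_{n_1}^{1-1/r})$.
\end{proof}

\noindent\textbf{Proofs of Section \ref{sec:gen}.}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $V=v_{n_1}P[\hL\,\Delta\,\cL]$, which is $\OP(1)$ by \textbf{(H0)}. By independence, $\E[v_{n_1}Q\mid\tilde S]=V$. For $K>0$, Markov's inequality, applied conditionally on $\tilde S$ on the event $\{V<K\}$, gives
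\[
\Prob[v_{n_1}Q\ge K^2]\le\Prob[V\ge K]+1/K.
\]
Thus $Q=\OP(v_{n_1}^{-1})$, and Lemma \ref{lem} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By H\"older's inequality, every Borel set $A$ satisfies
\begin{equation}\label{holder}
P[A]\le\|f\|_p\,\lambda_d(A)^{1-1/p}.
\end{equation}
Hence \textbf{(H0)} holds with the sequence $v_{n_1}^{1-1/p}$.
\end{proof}

\noindent\textbf{Proofs of Section \ref{sec:mhd}.}

\begin{proof}[Proof of Theorem \ref{thm:mhd}]
Apply the map $x\mapsto\Sigma^{-1/2}(x-\mu)$ to $X$, to the $X_i$ and to the $\tilde X_i$. This preserves the hypotheses and the true and empirical depths, hence also $\theta$ and $\hat\theta$. We may thus assume that $\mu=0$ and $\Sigma=I_d$. Then $\cL$ is the complement of $B(0,\rho)$, where $\rho=(1/\alpha-1)^{1/2}>0$.

We have $\hat\mu=n_1^{-1}\sum_i\tilde X_i$ and $\hat\Sigma=n_1^{-1}\sum_i\tilde X_i\tilde X_i^{\top}-\hat\mu\hat\mu^{\top}$. Since $X$ has a fourth moment, \eqref{cheb} applies to each entry of these two averages, and so
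\begin{equation}\label{eps}
\varepsilon:=\|\hat\mu\|+\rho\,\|\hat\Sigma-I_d\|=\OP(n_1^{-1/2}).
\end{equation}

Let $0<t<\rho$ and suppose that $\varepsilon\le t$. Every eigenvalue $s$ of $\hat\Sigma$ then satisfies
\[
|\rho\sqrt s-\rho|\le\rho\,|s-1|\le t-\|\hat\mu\|<\rho .
\]
In particular $\hat\Sigma$ is invertible. The complement of $\hL$ is the open ellipsoid with centre $\hat\mu$ and semi-axes $\rho\sqrt s$, so it lies between the two balls $B(\hat\mu,\rho\pm(t-\|\hat\mu\|))$. By the triangle inequality, it contains $B(0,\rho-t)$ and is contained in $B(0,\rho+t)$. The same is true of $B(0,\rho)$. Therefore
\begin{equation}\label{shell}
\varepsilon\le t\quad\Longrightarrow\quad
\hL\,\Delta\,\cL\subset T_t:=B(0,\rho+t)\setminus B(0,\rho-t).
\end{equation}
The shell $T_t$ is deterministic. Its volume is that of the unit ball times $(\rho+t)^d-(\rho-t)^d\le2d(2\rho)^{d-1}t$. By \eqref{holder}, $P[T_t]\le Ct^{\gamma}$, where $\gamma=1-1/p>0$ and $C$ does not depend on $t$.

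Fix $K>0$ and take $t=Kn_1^{-1/2}$, which is less than $\rho$ for large $n_1$. By \eqref{shell} and Markov's inequality,
\[
\Prob[Q\ge Kt^{\gamma}]
\le\Prob[\varepsilon>t]+\Prob\Big[\frac1{n_2}\sum_{i=1}^{n_2}\one_{T_t}(X_i)\ge Kt^{\gamma}\Big]
\le\Prob[\varepsilon>Kn_1^{-1/2}]+\frac CK .
\]
Since $Kt^\gamma=K^{1+\gamma}n_1^{-\gamma/2}$, this and \eqref{eps} give $Q=\OP(n_1^{-\gamma/2})$. Lemma \ref{lem} completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ADL}
Armaut, E., Diel, R., and Lalo\"e, T. (2021).
Estimation of the covariate conditional tail expectation: a depth-based level set approach.
arXiv:2109.03017.

\bibitem{ADL2}
Armaut, S., Diel, R., and Lalo\"e, T. (2022).
Depth level set estimation and associated risk measures.
\emph{Electronic Journal of Statistics}, 16(2):6584--6630.

\bibitem{CCD}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
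Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68.

\bibitem{DLS}
Di Bernardino, E., Lalo\"e, T., and Servien, R. (2015).
Estimating covariate functions associated to multivariate risks: a level set approach.
\emph{Metrika}, 78:497--526.

\bibitem{Lop}
Lopuha\"a, H. P. (1999).
Asymptotics of reweighted estimators of multivariate location and scatter.
\emph{Annals of Statistics}, 27(5):1638--1665.

\bibitem{SCV}
Steinhardt, J., Charikar, M., and Valiant, G. (2017).
Resilience: a criterion for learning in the presence of arbitrary outliers.
arXiv:1703.04940.

\bibitem{ZSa}
Zuo, Y. and Serfling, R. (2000).
General notions of statistical depth function.
\emph{Annals of Statistics}, 28(2):461--482.

\bibitem{ZSb}
Zuo, Y. and Serfling, R. (2000).
Structural properties and convergence results for contours of sample statistical depth functions.
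\emph{Annals of Statistics}, 28(2):483--499.

\end{thebibliography}
\end{document}
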